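# When Is Orthogonal Inference Feasible without a Measurement Model? The Price Is One Measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference on a latent distribution from repeated measurements normally rests on a model for the errors. We let every unit have its own error distribution, restricted only by a zero mean and a moment bound. Which targets remain informative, and which admit confidence intervals that are valid throughout this class yet have length $n^{-1/2}$ at the true distribution? A target is informative from $J$ measurements only if its derivative would be informative from $J-1$ measurements with known errors. At five standard exponential families we find the exact informative space and the efficiency bound. With three measurements, valid intervals shrink more slowly than every power of $n$ unless the target is a cubic. With four or more, we construct an orthogonal moment whose bias is bounded by a second, observable moment, and obtain finite-sample valid intervals of parametric length. If the errors happen to be Gaussian with standard deviation $\sigma$, the latent CDF smoothed at scale $h$ admits such an interval if and only if $J\ge4$ and $h>\sigma/\sqrt{J-1}$. Assuming normality improves this frontier only to $\sigma/\sqrt J$.

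## 1. Introduction

Studies of teachers, hospitals, and firms observe a few noisy measurements $Y_1,\dots,Y_J$ of each unit's effect $\alpha$ and seek features of the distribution of $\alpha$. Argañaraz and Escanciano (2026), henceforth AE, determine which features admit an informative Neyman-orthogonal moment when the error law is known up to a finite-dimensional parameter. For Gaussian errors they find a resolution frontier: the latent CDF smoothed at scale $h$ is informative for $h>\sigma/\sqrt J$ and uninformative for $h<\sigma/\sqrt J$. In applications, however, little is known about the error law. Three questions arise once it is left free. Which targets still carry first-order information? Can that information be turned into a valid confidence interval? How much is lost relative to a researcher who knows the error law?

One might expect discouraging answers. With unrestricted errors the measurements could be Bernoulli with mean $\alpha$, and the data would then reveal only the first $J$ moments of $\alpha$. But an interval can be valid for every error distribution and still be short at the one that generated the data. We show that this happens, and that it costs one measurement. There are four main results.

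First, we characterize relevance. A target $\mathbb E[r(\alpha)]$ can be informative only if $r'$ and $Jr-\alpha r'$ belong to AE's informative space for $J-1$ measurements. For $J\ge3$ this condition is also sufficient at normal, Poisson, binomial, gamma, and negative binomial measurements, and we give the efficient influence function.

Second, we establish feasibility for $J\ge4$. Orthogonality normally leaves a second-order bias that must be controlled by assuming a first-step rate. We construct a moment whose bias, for every first step and every error distribution, is bounded by the mean of a known function of four measurements. One confidence set is then valid in finite samples over the whole model, and has parametric length whenever the true measurement process and the target meet an explicit condition.

Third, four measurements are necessary. With three, many targets have finite efficiency bounds, but valid intervals have no polynomial rate for any target other than a cubic.

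Fourth, the upper and lower bounds meet. For Gaussian errors, and for a nonparametric class of errors with a Gaussian component, the frontier is exactly $\sigma/\sqrt{J-1}$. For the unsmoothed CDF, dropping the Gaussian model costs nothing in rate. Under a sufficiently tight tail bound, the one-measurement rule at Gaussian errors extends to all targets off the boundary.

### 1.1. Relation to the literature

The notion of relevance and the known-error frontier are due to AE. Argañaraz and Escanciano (2025) give general functional equations for orthogonal moments under unobserved heterogeneity. They solve them for latent moments in the model of Kotlarski (1967), where errors are independent of $\alpha$. Hu and Schennach (2008) study nonclassical errors with three measurements. They impose injectivity on every candidate model, and their root-$n$ theory assumes the regularity of the target that we characterize. We know of no earlier result giving valid root-$n$ inference beyond the first $J$ moments for a continuous latent variable with unrestricted errors.

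The closest antecedent of our distinction between three and four measurements is Vandermeulen and Scott (2019). They show that a finite mixture with linearly independent components is determined among all finite mixtures by four draws per group, and in general not by three. Our three-measurement lower bound localizes their construction from collinear measures. That positive information need not yield a rate is known in other models (Ritov and Bickel, 1990).

Several tools are borrowed. Bridge functions come from the literature on proxies (Miao, Geng, and Tchetgen Tchetgen, 2018). Controlling a transform through a differential equation follows Tikhomirov (1980). Our confidence set is a localization in the sense of Ignatiadis and Wager (2022), based on the kernel distance of Gretton et al. (2012). The efficiency calculation uses polynomial eigenfunctions of conditional expectations, as in Carlen, Carvalho, and Loss (2003) and Diaconis, Khare, and Saloff-Coste (2008).

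### 1.2. Roadmap

Section 2 contains the general theory. Section 3 derives the frontiers for Gaussian and related errors, and Section 4 concludes. All proofs are in Appendices A–C.

## 2. Relevance and Feasibility

### 2.1. Setting

Each unit draws a probability measure $P$ on $\mathbb R$ from a population $\Pi$. It then produces iid measurements $Y=(Y_1,\dots,Y_J)$ from $P$, where $J\ge2$. Its effect is $\alpha=\alpha(P):=\int y\,dP$. We observe $n$ independent units, so each observation has law $\mathbb P_\Pi=\int P^{\otimes J}d\Pi(P)$. The target is
$$
\psi(\Pi)=\int r(\alpha(P))\,d\Pi(P),\qquad r\in C^1(\mathbb R).
$$

Inference on a mean requires some tail restriction (Bahadur and Savage, 1956). Fix $M<\infty$ and a weight $F\ge1$ such that $1/F$ and $y/F$ lie in the Sobolev space $H^1(\mathbb R)$. The model $\mathcal P$ consists of **all** probability measures $\Pi$ on
$$
\mathcal U:=\Big\{P:\int F^2\,dP\le M^2\Big\}.
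$$
The leading choice $F(y)=1+y^2$ bounds fourth moments. Errors may be discrete or skewed, may differ across units, and may depend arbitrarily on $\alpha$.

**Notation.** The true population $\Pi_0\in\mathcal P$ is called the *benchmark*; the researcher does not know it. The symbols $\mathbb P_0$, $\mathbb E$, $L_2$, and $\psi_0$ refer to it, and $\eta_0$ is its law of $\alpha$. We write $Pf=\int f\,dP$ and $\mathbb P_n$ for the empirical measure.

Let $\mathbb K$ be the complex Hilbert space with norm
$$
\|f\|^2=\tfrac12\int\{|f/F|^2+|(f/F)'|^2\}\,dy .
$$
Its reproducing kernel is $F(y)F(y')e^{-|y-y'|}$, so $|f|\le\|f\|F$. On $\mathcal U$ we therefore have $|Pf|\le M\|f\|$ and $|\alpha|\le R:=M\|y\|$. A tensor product evaluates its factors at different measurements. We also use $\|\cdot\|$ for the norm of $\mathbb K^{\otimes J}$, padding shorter products with the constant function $1$. Finally,
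$$
d(\mathbb P,\mathbb P'):=\sup\{|\mathbb Pg-\mathbb P'g|:\ g\in\mathbb K^{\otimes J},\ \|g\|\le1\}.
$$

### 2.2. Definitions and overview of the results

Fix $\zeta\in(0,1/3)$. A confidence interval is *honest* if it covers $\psi(\Pi)$ with probability at least $1-\zeta$ under every $\Pi\in\mathcal P$.

**Definition 1 (Feasibility).** Let $\ell_n(r)$ be the infimum of the numbers $\ell$ such that some honest interval has length at most $\ell$ with probability at least $1-\zeta$ under $\Pi_0$. The target is *feasible* if $\ell_n(r)=O(n^{-1/2})$.

The information calculations and lower bounds use the following assumption. Coverage never does.

**Assumption 1 (Regular benchmark).**

(i) Under $\Pi_0$, $P=P_\alpha$ is determined by $\alpha$. The law $\eta_0$ is supported on a compact interval $\mathcal A$ and has a density bounded away from zero there. The map $\alpha\mapsto P_\alpha F^2$ is continuous and smaller than $M^2$.

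(ii) Relative to a $\sigma$-finite measure $\mu$, $P_\alpha$ has a density $p_\alpha(y)$ that is positive and continuous in $\alpha$.

(iii) For every $k\ge1$, $\sup_{|\beta-\alpha|\le\Delta}P_\alpha|p_\beta/p_\alpha-1|^k=O(\Delta^k)$ as $\Delta\downarrow0$.

A *tilt* replaces $\eta_0$ by $(1+\theta b)\eta_0$ and $P_\alpha$ by $\{1+\theta c(\alpha,\cdot)\}P_\alpha$, where $b$ and $c$ are bounded, $\eta_0b=0$, and $P_\alpha c(\alpha,\cdot)=0$. It stays in $\mathcal P$ for small $\theta$. Its score and target derivative are
$$
s=\mathbb E\Big[b(\alpha)+\sum_{j}c(\alpha,Y_j)\,\Big|\,Y\Big],\qquad
\dot\psi=\mathbb E\big[r(\alpha)b(\alpha)+r'(\alpha)Y_J\,c(\alpha,Y_J)\big].
\tag{2.1}
$$

**Definition 2 (Relevance).** The target is *relevant* if it has an influence function: some $g\in L_2$ satisfies $\mathbb E[gs]=\dot\psi$ for every tilt.

For $r$ nonconstant on $\mathcal A$, this says that some moment is orthogonal to every score with $\dot\psi=0$ but not to every score. It is AE's notion applied to tilts. The model also contains one-sided paths that introduce new kinds of units. These do not enter Definition 2, but they matter for feasibility.

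**Table 1. The latent CDF smoothed at scale $h$, at a Gaussian benchmark**

| | $J=2$ | $J=3$ | $J\ge4$ |
|---|---|---|---|
| Relevant, normality assumed (AE) | $h>\sigma/\sqrt2$ | $h>\sigma/\sqrt3$ | $h>\sigma/\sqrt J$ |
| Relevant, no error model | never | $h>\sigma/\sqrt2$ | $h>\sigma/\sqrt{J-1}$ |
| Feasible, no error model | never | never | $h>\sigma/\sqrt{J-1}$ |

*Notes:* The conditions in the last two rows are necessary and sufficient.

### 2.3. Relevance

Let $\mathcal H_k$ be the set of functions $\mathbb E[f(Y_1,\dots,Y_k)\mid\alpha]$ with $f\in L_2$. This is the reproducing kernel Hilbert space that AE obtain for $k$ measurements.

**Theorem 1 (At least one measurement is lost).** *Let Assumption 1 hold.*

*(i) Every feasible target is relevant.*

*(ii) The target is relevant if and only if some symmetric $g\in L_2$ solves*
$$
\mathbb E[g\mid\alpha,Y_J]=r(\alpha)+r'(\alpha)(Y_J-\alpha)/J.
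\tag{2.2}
$$

*(iii) Relevance implies*
$$
r'\in\mathcal H_{J-1}\qquad\text{and}\qquad Jr-\alpha r'\in\mathcal H_{J-1}.
\tag{2.3}
$$

*(iv) If $J=2$, relevance implies that $r$ is a polynomial of degree at most two on $\mathcal A$.*

Equation (2.2) explains the loss. Once the other measurements are averaged out, the last one may enter only linearly. The remaining $J-1$ must supply all the curvature of the target.

For the converse, let $P_\alpha$ be normal, Poisson, binomial, gamma, or negative binomial, with the variance, number of trials, or shape held fixed. Each is a natural exponential family with variance $v_0+v_1\alpha+v_2\alpha^2$ (Morris, 1982). Put $S=\sum_jY_j$ and $S_-=S-Y_J$. Let $H_k(\cdot;S)$ be the orthonormal polynomials of the law of $Y_J$ given $S$, omitting degrees that a finite support does not allow. Define
$$
\rho_k:=(-1)^k\prod_{l=0}^{k-1}\frac{1+lv_2}{J-1+lv_2},\qquad \gamma_k:=1+(J-1)\rho_k .
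$$
Under (2.3), sufficiency gives $U(S_-),V(S_-)\in L_2$ whose means given $\alpha$ are $r-\alpha r'/J$ and $r'/J$. Set
$$
W:=U(S_-)+V(S_-)Y_J,\qquad w_k(S):=\mathbb E[W H_k(Y_J;S)\mid S].
$$

**Theorem 2 (Informative space and efficiency bound).** *Let Assumption 1 hold for one of these five families, and let $J\ge3$. The target is relevant if and only if (2.3) holds. The influence function of least variance is then*
$$
g^*=w_0(S)+\sum_{k\ge2}\frac{w_k(S)}{\gamma_k}\sum_{j=1}^JH_k(Y_j;S),
$$
*and*
$$
\operatorname{Var}(g^*)=\operatorname{Var}\{w_0(S)\}+J\sum_{k\ge2}\frac{\mathbb E[w_k(S)^2]}{\gamma_k}.
$$

The first term is the bound when the error law is known, and the series is the cost of not knowing it. For binomial measurements with $K\ge2$ trials, the informative targets shrink from the polynomials of degree at most $JK$ to those of degree at most $(J-1)K$.

### 2.4. Feasibility

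#### 2.4.1. A moment with an observable bias bound

A simple case conveys the idea. Let $f$ be a guess at a function with $Pf=\alpha^2$. For every $P$, the moment $2f(Y_1)Y_2Y_3-f(Y_1)f(Y_2)$ has mean $\alpha^4-(Pf-\alpha^2)^2$. It is orthogonal and uses three measurements. Its bias is a square, and that square is the mean of $\{f(Y_1)-Y_1Y_2\}\{f(Y_3)-Y_3Y_4\}$. A fourth measurement thus makes the bias observable.

We now do the same for the transform $\varphi_\Pi(z):=\int e^{z\alpha}d\Pi$. To lose only one measurement, the frequency $z$ must be spread over $J-1$ factors, in the correction terms as well as in the leading term.

Let $J\ge3$ and write $z=\omega T$ with $|\omega|=1$ and $T>0$. Put $m=J-1$ and $\tau=T/m$. Let $\nu$ be the uniform probability on $[0,\tau]$ plus a unit mass at $\tau$. A *first step* is any $u\in L_2(\nu;\mathbb K)$. Given $u$ and $\lambda\ge R|\operatorname{Re}\omega|$, define
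$$
f_t:=1+\int_0^tu_s\,ds,\qquad a_t(y_1,y_2):=u_t(y_1)-\omega y_2f_t(y_1),
$$
$$
N_\lambda(u)^2:=\int e^{-2\lambda t}\big(\|f_t\|^2+\|u_t\|^2\big)\,d\nu(t).
$$
The moment and its bias bound are
$$
g_u:=f_\tau^{\otimes m}-m\,f_\tau^{\otimes(m-2)}\otimes\Big\{\int_0^\tau(u_t\otimes f_\tau-f_t\otimes u_\tau)\otimes f_{\tau-t}\,dt+\tau f_\tau\otimes a_\tau\Big\},
\tag{2.4}
$$
$$
\varrho_u:=\operatorname{Re}\int e^{-2\lambda t}\,a_t\otimes\overline{a_t}\,d\nu(t).
$$
They use $J$ and four measurements, respectively. In the rest of this section, $C$ depends only on $(J,F,M)$.

**Proposition 3 (Observable bias bound).** *For every first step $u$ and every $P\in\mathcal U$, with $N=N_\lambda(u)$,*
$$
\big|P^{\otimes J}g_u-e^{z\alpha(P)}\big|\le2T^2e^{\lambda T}(1+MN)^{J-2}\,P^{\otimes4}\varrho_u .
\tag{2.5}
$$
*Moreover, $\|g_u-1\|\le CTe^{\lambda T}(1+N)^J$. If $J\ge4$, then $\|\varrho_u\|\le c_0N^2$, where $c_0:=\|1\|^{J-4}(\|1\|^2+\|y\|^2)$.*

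**Definition 3 (Bridges).** A first step is a *bridge* if $Pu_t=\omega\alpha e^{\omega t\alpha}$ for $\nu\otimes\Pi_0$-almost every $(t,P)$. The *cost* of the frequency $z$ is
$$
B_J(z):=\inf\big\{e^{\lambda T}(1+N_\lambda(u))^J:\ u\text{ is a bridge},\ \lambda\ge R|\operatorname{Re}\omega|\big\},
$$
with $\inf\emptyset=\infty$.

A bridge satisfies $Pf_t=e^{\omega t\alpha}$ and $P^{\otimes4}\varrho_u=0$ under the benchmark. It need not do so under any other population.

#### 2.4.2. Honest inference with four measurements

Set $\epsilon_n:=M^J(n\zeta)^{-1/2}$ and
$$
\mathcal C_n:=\{\Pi\in\mathcal P:\ d(\mathbb P_n,\mathbb P_\Pi)<\epsilon_n\}.
$$
Let $CI_n(r)$ be the smallest closed interval containing $\psi(\mathcal C_n)$. It uses no knowledge of the benchmark.

**Theorem 4 (Feasibility).** *Under every $\Pi\in\mathcal P$ and for every $n$, the set $\mathcal C_n$ contains $\Pi$ with probability at least $1-\zeta$. Hence the intervals $CI_n(r)$ are honest, simultaneously in $r$.*

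*(i) If $J\ge4$ and $B_J(z)<\infty$, then every $\Pi\in\mathcal P$ satisfies*
$$
|\varphi_\Pi(z)-\varphi_{\Pi_0}(z)|\le C|z|(1+|z|)B_J(z)\,d(\mathbb P_\Pi,\mathbb P_0).
\tag{2.6}
$$

*(ii) Suppose that a complex measure $\Gamma$ on $\mathbb C\setminus\{0\}$ satisfies*
$$
r'(\alpha)=\int e^{z\alpha}\,d\Gamma(z)\quad(|\alpha|\le R),\qquad
I_J:=\int(1+|z|)B_J(z)\,d|\Gamma|(z)<\infty,
\tag{2.7}
$$
*where $I_J$ is an upper integral. If $J\ge4$, then $CI_n(r)$ has length at most $CI_J\epsilon_n$ whenever $\Pi_0\in\mathcal C_n$. In particular, the target is feasible.*

*(iii) If $J=3$, then (2.7) and Assumption 1 imply relevance.*

**Example 1 (All moments from four measurements).** Cauchy's formula gives
$$
\alpha^k=\frac{k!}{2\pi i}\oint e^{z\alpha}z^{-k-1}dz.
\tag{2.8}
$$
Thus, for $J\ge4$, every moment of $\alpha$ is feasible once $B_J$ is bounded on one circle around zero. Take $F(y)=\cosh(cy)$ with $c>0$, and a small circle. Bridges $u_t=\partial_tf_t$ are then available at the following benchmarks in $\mathcal P$:

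- For $Y_j=\alpha+\varepsilon_j$ with iid errors independent of $\alpha$, take $f_t(y)=e^{\omega ty}/\mathbb E[e^{\omega t\varepsilon}]$.
- For Poisson counts, take $f_t(y)=(1+\omega t)^y$.
- For $Y_j=\alpha\varepsilon_j$ with iid $\varepsilon_j\ge0$ of mean one, independent of $\alpha$, take $f_t(y)=\sum_l(\omega ty)^l/(l!\,\mathbb E[\varepsilon^l])$.

**Implementation.** One can avoid optimizing over $\mathcal C_n$. For given $(z,\lambda)$, let $\hat u$ minimize the ridge criterion
$$
\hat Q(u):=\mathbb P_n\varrho_u+2c_0\epsilon_nN_\lambda(u)^2,
$$
and define
$$
\hat R(z,\lambda):=2T^2e^{\lambda T}\{1+MN_\lambda(\hat u)\}^{J-2}\hat Q(\hat u)+\epsilon_n\|g_{\hat u}-1\|.
$$

**Proposition 5 (Estimated first step).** *Let $J\ge4$. On the event $\Pi_0\in\mathcal C_n$, the criterion $\hat Q$ is a strongly convex quadratic, and for all $(z,\lambda)$,*
$$
|\mathbb P_ng_{\hat u}-\varphi_{\Pi_0}(z)|\le\hat R(z,\lambda),\qquad
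\inf_\lambda\hat R(z,\lambda)\le C|z|(1+|z|)B_J(z)\epsilon_n.
$$

The first step therefore solves a linear equation. It needs no sample splitting, and no convergence rate is assumed for it.

#### 2.4.3. Three measurements do not suffice

**Theorem 6 (Relevance without feasibility).** *Let Assumption 1 hold and $J=3$. If $r$ is not a polynomial of degree at most three on $\mathcal A$, then $n^\epsilon\ell_n(r)\to\infty$ for every $\epsilon>0$.*

By Theorems 2 and 4(iii), many of these targets have influence functions.

## 3. Gaussian Errors and Value-Added Targets

### 3.1. The resolution frontier

Following AE, consider the smoothed CDF
$$
\psi_{a,h}:=\mathbb E\big[\Phi\{(a-\alpha)/h\}\big],\qquad a\in\mathbb R,\ h>0,
$$
where $\Phi$ is the standard normal CDF.

**Assumption 2 (Errors with a Gaussian component).** Assumption 1(i) holds, and $Y_j=\alpha+\varepsilon_j$ with iid errors independent of $\alpha$. Each error is the sum of a $N(0,\sigma^2)$ variable, $\sigma>0$, and an independent mean-zero variable $\xi$. The characteristic function $\chi$ of $\xi$ has no zeros, and $\log|\chi(t)|=o(t^2)$ as $|t|\to\infty$.

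The *Gaussian benchmark* is the case $\xi=0$. By the Lévy–Khintchine formula, the assumption also covers every infinitely divisible error law in the model with Gaussian component $\sigma^2$. It implies Assumption 1, because $p_\beta/p_\alpha$ is a conditional expectation of the Gaussian likelihood ratio.

**Theorem 7 (The price is one measurement).** *Let Assumption 2 hold.*

*(i) The target $\psi_{a,h}$ is relevant if and only if $J\ge3$ and $h>\sigma/\sqrt{J-1}$.*

*(ii) It is feasible if and only if $J\ge4$ and $h>\sigma/\sqrt{J-1}$. In that case $CI_n$ attains the parametric rate.*

The theorem holds for $F(y)=1+y^2$. At a Gaussian benchmark, a researcher with four measurements who assumes only a fourth-moment bound has the same frontier as one with three who correctly assumes normality. The proof of sufficiency also applies when $\sigma=0$. For logistic or Laplace errors, for example, every $h>0$ is feasible with four measurements.

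### 3.2. The latent distribution function

AE show that the unsmoothed CDF is irregular even under the Gaussian model. Its nonparametric rate survives the removal of that model. Write $G_\Pi$ for the CDF of $\alpha$ under $\Pi$.

**Corollary 8 (Optimal confidence band).** *Let $J\ge4$. Suppose that under $\Pi_0$ the errors $Y_j-\alpha$ are iid and independent of $\alpha$, and that $\eta_0$ has a bounded density. On the event $\Pi_0\in\mathcal C_n$,*
$$
\sup_{\Pi\in\mathcal C_n}\|G_\Pi-G_{\Pi_0}\|_\infty=O\Big(\frac{\log\log n}{\log n}\Big).
$$
*At a Gaussian benchmark, no honest band has maximal width of smaller order, even if the error law is known.*

This is the order that Wu and Yang (2020) obtain in Wasserstein distance for known Gaussian errors.

### 3.3. General targets and the role of tails

At a Gaussian benchmark, define the *index* of an entire function $r$ by
$$
\iota(r):=2\sigma^2\limsup_{|z|\to\infty}|z|^{-2}\log|r(z)|.
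$$
It counts the measurements needed when the errors are known. Indeed, a Hermite expansion gives $r\in\mathcal H_k$ if $\iota(r)<k$, whereas $r\in\mathcal H_k$ forces $\iota(r)\le k$. The smoothed CDF has index $\sigma^2/h^2$.

**Theorem 9 (General targets).** *Consider a Gaussian benchmark with $J\ge4$.*

*(i) Every relevant target agrees on $\mathcal A$ with an entire function of index at most $J-1$.*

*(ii) Let $r$ be entire with $\iota(r)<J-1$. Take $F(y)=\exp\{y^2/(4\bar\sigma^2)\}$, where $\bar\sigma>\sigma$ and $(2\bar\sigma^2-\sigma^2)\iota(r)<(J-1)\sigma^2$. Then the target is feasible.*

*(iii) If $F(y)=1+y^2$ and $J-2<\iota<J-1$, the target $r(\alpha)=\exp\{\iota\alpha^2/(2\sigma^2)\}$ is relevant but not feasible.*

Parts (i) and (ii) extend the one-measurement rule to all targets off the boundary, provided the tails are restricted tightly enough. Part (iii) shows that a fourth-moment bound cannot achieve this. Under that bound, relevance and feasibility differ for every $J\ge4$, although they coincide for the smoothed CDF.

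## 4. Concluding Remarks

A measurement model is usually viewed as what makes a latent distribution learnable. For smoothed distributional targets under Gaussian noise, it is worth exactly one measurement once four are available. The third measurement permits orthogonality to the whole error law, and the fourth lets the data bound the remaining bias.

The results have limits. Measurements must be iid within a unit, and the moment bound must be specified. Coverage holds everywhere in the model, but the length guarantee requires a bridge at the true distribution. The constants in our intervals are conservative, and we do not claim that they attain the bound of Theorem 2.

## Appendix: Proofs

### A. Preliminaries

**Lemma A.1 (Two-point bounds).** *(i) If $\Pi_1\in\mathcal P$ and $\mathrm{TV}(\mathbb P_{\Pi_1}^{\otimes n},\mathbb P_0^{\otimes n})<1-3\zeta$, then $\ell_n(r)\ge|\psi(\Pi_1)-\psi_0|$.*

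*(ii) If the target is feasible, there is $C$ such that $|\dot\psi|\le C\|s\|_{L_2}$ for every path $\Pi_\theta\in\mathcal P$, $\theta\downarrow0$, satisfying*
$$
d\mathbb P_{\Pi_\theta}/d\mathbb P_0=1+\theta s+o(\theta)\ \text{ in }L_2,\qquad \psi(\Pi_\theta)=\psi_0+\theta\dot\psi+o(\theta).
$$

**Proof.** If (i) failed, some honest interval would exclude $\psi(\Pi_1)$ with probability at least $1-2\zeta$ under $\Pi_0$ and at most $\zeta$ under $\Pi_1$. This contradicts the total variation bound.

For (ii), take $\theta=a/\sqrt n$. The $\chi^2$ divergence between the $n$-fold laws tends to $\exp(a^2\|s\|_{L_2}^2)-1$, and $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. By (i), there is $c_\zeta>0$ such that $a\|s\|_{L_2}\le c_\zeta$ implies $a|\dot\psi|\le\limsup_n\sqrt n\,\ell_n(r)$. Take the supremum over such $a$. ∎

We also use Chebyshev's extremal inequality. If a polynomial of degree at most $k$ is bounded in modulus by $1$ on $[-1,1]$, it is bounded by $(2|x|)^k$ at every real $x$ with $|x|\ge1$.

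### B. Proofs for Section 2

#### B.1. Proofs for Relevance

**Proof of Theorem 1.** The likelihood ratio of a tilt is
$$
\mathbb E\Big[(1+\theta b(\alpha))\prod_j\{1+\theta c(\alpha,Y_j)\}\,\Big|\,Y\Big]=1+\theta s+O(\theta^2),
$$
uniformly in $Y$. Both $s$ and $\dot\psi$ are linear in $(b,c)$. Lemma A.1(ii) and the Riesz theorem give (i).

Scores are symmetric and centered, so an influence function can be symmetrized and given mean $\psi_0$. For such a function,
$$
\mathbb E[gs]=\mathbb E[g\,b(\alpha)]+J\,\mathbb E[g\,c(\alpha,Y_J)].
$$
By (2.1), this equals $\dot\psi$ for all tilts exactly when $\mathbb E[g\mid\alpha]=r(\alpha)$ and $J\mathbb E[g\mid\alpha,Y_J]-r'(\alpha)Y_J$ depends on $\alpha$ alone. Together these conditions are (2.2), which proves (ii).

By Fubini's theorem, for $\mu$-almost every $y$,
$$
P_\alpha^{\otimes(J-1)}g(\cdot,y)=\{r(\alpha)-\alpha r'(\alpha)/J\}+y\,r'(\alpha)/J\quad\text{for a.e. }\alpha,
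\tag{B.1}
$$
and $\int P_\alpha^{\otimes(J-1)}g(\cdot,y)^2\,p_\alpha(y)\,d\eta_0(\alpha)<\infty$. Since $\min_\alpha p_\alpha(y)>0$, the section $g(\cdot,y)$ lies in $L_2$. The right side of (B.1) therefore belongs to $\mathcal H_{J-1}$. The measure $\mu$ is not a point mass, and two distinct values of $y$ give (iii).

Now let $J=2$. By Assumption 1(iii) and Cauchy–Schwarz, $g$ is $P_\alpha\otimes P_\beta$-integrable for almost all sufficiently close $\alpha,\beta$. Integrate (B.1) against $P_\beta$ and use the symmetry of $g$. This gives
$$
r(\beta)-r(\alpha)=(\beta-\alpha)\{r'(\alpha)+r'(\beta)\}/2,
$$
which extends to all close pairs by continuity. For fixed $\alpha$, the function $e(\beta)=r(\beta)-r(\alpha)-r'(\alpha)(\beta-\alpha)$ solves $(\beta-\alpha)e'=2e$. It is thus a multiple of $(\beta-\alpha)^2$ on each side of $\alpha$. Overlapping intervals give (iv). ∎

**Proof of Theorem 2.** Necessity is Theorem 1(iii). Assume (2.3) and put $m=J-1$.

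*Eigenfunctions.* In the five families, the law of $Y_1$ given $S_-$ is, respectively, normal, binomial, hypergeometric, scaled beta, and beta-binomial. The moments or factorial moments of these laws show that $\mathbb E[Y_1^k\mid S_-]$ is a polynomial of degree $k$ with leading coefficient $|\rho_k|$.

Since $S_-=S-Y_J$, for fixed $S$ the operator $f\mapsto\mathbb E[f(Y_1)\mid S,Y_J]$ maps $y^k$ to $\rho_ky^k$ plus lower powers. By exchangeability it is self-adjoint. Hence $H_k$ is an eigenfunction with eigenvalue $\rho_k$. Writing $\bar H_k=\sum_jH_k(Y_j;S)$, we obtain
$$
\mathbb E[\bar H_k\mid S,Y_J]=\gamma_kH_k(Y_J;S),\qquad
\mathbb E[\bar H_k\bar H_l\mid S]=J\gamma_k\mathbf 1\{k=l\}.
\tag{B.2}
$$
We have $\gamma_1=0$. Because $|\rho_k|$ decreases in $k$,
$$
\gamma_k\ge1-m|\rho_2|=\frac{m-1}{m+v_2}>0\qquad(k\ge2).
\tag{B.3}
$$

*The linear term vanishes.* We have $W\in L_2$, since $Y_J$ is independent of $S_-$ given $\alpha$ and has bounded conditional second moment. Let $A=r-\alpha r'/J$ and $B=r'/J$. As exponential-family expectations, both are analytic in the interior of $\mathcal A$. Differentiating $A+\alpha B=r$ gives $A'+\alpha B'=mB$.

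Let $v(\alpha)$ be the variance of $P_\alpha$. The identity $\operatorname{Cov}\{f(S_-),S_-\mid\alpha\}=v(\alpha)\,\partial_\alpha\mathbb E[f(S_-)\mid\alpha]$ yields
$$
\mathbb E[W(Y_J-S_-/m)\mid\alpha]=v(\alpha)\{B-(A'+\alpha B')/m\}=0.
$$
Now $Y_J-S_-/m$ is a constant multiple of $Y_J-\mathbb E[Y_J\mid S]$. Completeness of $S$ therefore gives $w_1=0$.

*Conclusion.* The law of $Y_J$ given $S$ is normal or compactly supported, so the $H_k$ form a basis. By (B.2) and (B.3), the series for $g^*$ converges in $L_2$ and has the stated variance. Since $w_1=0$, it also satisfies $\mathbb E[g^*\mid S,Y_J]=W$. Sufficiency of $S$ gives
$$
\mathbb E[g^*\mid\alpha,Y_J]=\mathbb E[W\mid\alpha,Y_J]=A(\alpha)+B(\alpha)Y_J,
$$
which is (2.2).

Let $g$ be another symmetric solution. Completeness of $S_-$, applied for almost every value of $Y_J$, gives $\mathbb E[g-g^*\mid S,Y_J]=0$. By symmetry the same holds for every $Y_j$, so $g-g^*$ is orthogonal to each term of $g^*$. Symmetrization cannot increase variance, so $g^*$ has least variance among all influence functions. ∎

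#### B.2. Proofs for Feasibility

**Proof of Proposition 3.** Fix $P\in\mathcal U$ and write
$$
e_t=e^{\omega t\alpha},\qquad x_t=Pf_t,\qquad \delta_t=x_t-e_t,\qquad q_t=P^{\otimes2}a_t=Pu_t-\omega\alpha x_t.
$$
Then $\bar q^2:=P^{\otimes4}\varrho_u=\int e^{-2\lambda t}|q_t|^2d\nu$. The function $x_t$ is absolutely continuous, with $x_0=1$ and $\dot x_t=\omega\alpha x_t+q_t$ almost everywhere. Hence
$$
\delta_t=\int_0^te_{t-s}\,q_s\,ds.
\tag{B.4}
$$

*An exact remainder.* Since $(Pu_t)x_\tau-x_t(Pu_\tau)=q_tx_\tau-x_tq_\tau$, definition (2.4) gives
$$
P^{\otimes J}g_u=x_\tau^m-mx_\tau^{m-1}\int_0^\tau q_tx_{\tau-t}\,dt-mx_\tau^{m-2}q_\tau\int_0^\tau(x_\tau-x_tx_{\tau-t})\,dt.
$$
By (B.4), the first integral equals $\delta_\tau+\int_0^\tau q_t\delta_{\tau-t}\,dt$. We also have the algebraic identities
$$
x_\tau-x_tx_{\tau-t}=\delta_\tau-e_{\tau-t}\delta_t-x_t\delta_{\tau-t},
$$
$$
e_\tau^m-x_\tau^m+mx_\tau^{m-1}\delta_\tau=\delta_\tau^2\sum_{k=0}^{m-2}(k+1)x_\tau^ke_\tau^{m-2-k}.
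$$
As $e_\tau^m=e^{z\alpha}$, it follows that
$$
\begin{aligned}
e^{z\alpha}-P^{\otimes J}g_u
={}&\delta_\tau^2\sum_{k=0}^{m-2}(k+1)x_\tau^ke_\tau^{m-2-k}
+mx_\tau^{m-1}\int_0^\tau q_t\delta_{\tau-t}\,dt\\
&+mx_\tau^{m-2}q_\tau\int_0^\tau(\delta_\tau-e_{\tau-t}\delta_t-x_t\delta_{\tau-t})\,dt.
\end{aligned}
\tag{B.5}
$$

*Bounding the remainder.* Let a tilde denote multiplication of a quantity with subscript $t$ by $e^{-\lambda t}$. In every product in (B.5) the subscripts sum to $T$. Placing tildes on all factors therefore multiplies the right side by $e^{-\lambda T}$.

The restriction on $\lambda$ gives $|\tilde e_t|\le1$. By (B.4) and Cauchy–Schwarz,
$$
|\tilde\delta_t|\le\int_0^\tau|\tilde q_s|\,ds\le\tau\bar q,\qquad|\tilde q_\tau|\le\bar q,\qquad|\tilde x_\tau|\le MN,\qquad\int_0^\tau|\tilde x_t|\,dt\le\tau MN.
$$
The three terms of (B.5) are thus at most $\binom m2$, $m$, and $2m$ times $e^{\lambda T}\tau^2(1+MN)^{m-1}\bar q^2$. Since $\binom m2+3m\le2m^2$ for $m\ge2$, inequality (2.5) follows.

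*Norms.* We have $\|f_\tau-1\|\le\tau e^{\lambda\tau}N$ and $\|f_\tau\|\le e^{\lambda\tau}N$. Telescoping gives
$$
\|f_\tau^{\otimes m}-1\|\le CTe^{\lambda T}(1+N)^m.
$$
By Cauchy–Schwarz, the braces in (2.4) have norm at most $C\tau e^{2\lambda\tau}(1+N)^3$. This proves the bound on $\|g_u-1\|$. Finally, the squared norm of $a_t$ in $\mathbb K^{\otimes2}$ is at most $(\|1\|^2+\|y\|^2)(\|u_t\|^2+\|f_t\|^2)$. Integrating proves the bound on $\|\varrho_u\|$. ∎

**Proof of Theorem 4.** The distance $d(\mathbb P_n,\mathbb P_\Pi)$ is the norm of a centered average of iid kernel sections in $\mathbb K^{\otimes J}$. Its second moment is at most $n^{-1}\int(PF^2)^Jd\Pi\le M^{2J}/n$. Markov's inequality gives coverage.

(i) Let $u$ be a bridge and write $d=d(\mathbb P_\Pi,\mathbb P_0)$. Then $\mathbb P_0\varrho_u=0$, so $\mathbb P_0g_u=\varphi_{\Pi_0}(z)$ and $\mathbb P_\Pi\varrho_u\le c_0N^2d$. Integrating (2.5) against $\Pi$ gives
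$$
|\varphi_\Pi(z)-\varphi_{\Pi_0}(z)|\le\big\{2c_0T^2e^{\lambda T}(1+MN)^{J-2}N^2+\|g_u-1\|\big\}\,d.
$$
Apply the bound on $\|g_u-1\|$ and take the infimum over $(u,\lambda)$.

(ii) Since $B_J(z)\ge e^{R|\operatorname{Re}z|}$, Fubini's theorem applies and gives
$$
\psi(\Pi)-\psi_0=\int z^{-1}\{\varphi_\Pi(z)-\varphi_{\Pi_0}(z)\}\,d\Gamma(z).
$$
By (i), this is at most $CI_Jd$ in modulus. If both $\Pi$ and $\Pi_0$ lie in $\mathcal C_n$, then $d<2\epsilon_n$.

(iii) Fix a bridge and a tilt. Since $q_t=0$ at the benchmark, along the tilt $|q_t|=O(\theta)\|a_t\|$ uniformly in $\alpha$. By (2.5), $\varphi_{\Pi_\theta}(z)=\mathbb P_{\Pi_\theta}g_u+O(\theta^2)$. The derivative of the transform is therefore $\dot\varphi(z)=\mathbb E[(g_u-1)s]$.

Because $\|g_u-1\|_{L_2}\le M^J\|g_u-1\|$, we get $|\dot\varphi(z)|\le C|z|B_J(z)\|s\|_{L_2}$. By (2.1) and Fubini's theorem, $\dot\psi=\int z^{-1}\dot\varphi(z)\,d\Gamma$. Hence $|\dot\psi|\le CI_J\|s\|_{L_2}$, and the Riesz theorem gives an influence function. ∎

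**Proof of Proposition 5.** On the stated event, $|(\mathbb P_n-\mathbb P_0)\varrho_u|\le c_0\epsilon_nN_\lambda(u)^2$ for all $u$. Thus
$$
\mathbb P_0\varrho_u+c_0\epsilon_nN_\lambda(u)^2\le\hat Q(u)\le\mathbb P_0\varrho_u+3c_0\epsilon_nN_\lambda(u)^2,
\tag{B.6}
$$
where $\mathbb P_0\varrho_u\ge0$. The same inequalities hold when the initial value $f_0=1$ is replaced by $0$. The purely quadratic part of $\hat Q$ is therefore bounded and coercive, which gives strong convexity.

Integrating (2.5) against $\Pi_0$ and using $\mathbb P_0\varrho_{\hat u}\le\hat Q(\hat u)$ proves the first bound. If $u$ is a bridge, (B.6) gives $\hat Q(\hat u)\le3c_0\epsilon_nN_\lambda(u)^2$, and hence $N_\lambda(\hat u)^2\le3N_\lambda(u)^2$. Substitute these into $\hat R$ and take the infimum over $(u,\lambda)$. ∎

**Proof of Theorem 6.** Since $r$ is not a cubic, some smooth $w$ with compact support in the interior of $\mathcal A$ satisfies $\int rw^{(4)}\ne0$. Every such function is a difference of two nonnegative ones. After rescaling, we may assume that $w$ is nonnegative and no larger than the lower bound on the density of $\eta_0$.

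*A cancellation.* For small $\Delta$ and $l\in\{-2,\dots,2\}$, define
$$
P_{\alpha,l}:=\tfrac{1-l}2P_{\alpha-\Delta}+\tfrac{1+l}2P_{\alpha+\Delta},\qquad(c_{-2},\dots,c_2):=\tfrac18(1,-4,6,-4,1).
$$
The signed measure $P_{\alpha,l}$ has mass one and mean $\alpha+l\Delta$. Its third tensor power is a cubic in $l$, so
$$
\sum_lc_lP_{\alpha,l}^{\otimes3}=0.
\tag{B.7}
$$

*Restoring positivity.* Only $l=\pm2$ can produce a negative part. Since $(x-3)_+\le|x-1|^k$, Assumption 1(iii) shows that its mass is $O(\Delta^k)$ for every $k$. Let $\bar P_{\alpha,l}$ be the normalized positive part of $P_{\alpha,l}$. For every $k$, it differs from $P_{\alpha,l}$ by $O(\Delta^k)$ in total variation and, by Cauchy–Schwarz, in mean. These bounds are uniform in $\alpha$.

By Scheffé's lemma, $\alpha\mapsto F^2p_\alpha$ is uniformly continuous into $L_1(\mu)$. Hence $\bar P_{\alpha,l}\in\mathcal U$ for small $\Delta$.

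*The alternative.* With $\delta_P$ denoting a point mass, put
$$
\Pi_1:=\Pi_0+\int w(\alpha)\sum_lc_l\,\delta_{\bar P_{\alpha,l}}\,d\alpha.
$$
The negative terms remove density $\{w(\beta-\Delta)+w(\beta+\Delta)\}/2$ at $P_\beta$, so $\Pi_1\in\mathcal P$. By (B.7), $\mathrm{TV}(\mathbb P_{\Pi_1},\mathbb P_0)=O(\Delta^k)$ for every $k$. Moving the fourth difference from $r$ to $w$ gives
$$
\psi(\Pi_1)-\psi_0=\frac{\Delta^4}{8}\int rw^{(4)}+o(\Delta^4).
$$
Take $\Delta=n^{-2/k}$. Lemma A.1(i) yields $\ell_n(r)\ge cn^{-8/k}$ for large $n$, and $k$ is arbitrary. ∎

### C. Proofs for Section 3

Write $\phi_s$ for the $N(0,s^2)$ density. Constants may now depend on the benchmark and the target.

**Proof of Theorem 7.** *Sufficiency.* Here
$$
r'(\alpha)=-\phi_h(\alpha-a)=-\frac1{2\pi}\int_{\mathbb R}e^{iT(\alpha-a)}e^{-h^2T^2/2}\,dT.
\tag{C.1}
$$
For $\omega=i$, a bridge is given by
$$
f_t(y)=\frac{e^{ity+\sigma^2t^2/2}}{\chi(t)},\qquad u_t=\{iy+\sigma^2t-\chi'(t)/\chi(t)\}f_t.
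$$
The case $\omega=-i$ follows by conjugation. Multiplication by $e^{ity}$ has norm at most $1+t$ on $\mathbb K$, and $\chi'$ is bounded. Hence
$$
\|f_t\|+\|u_t\|\le C(1+t)^2e^{\sigma^2t^2/2}|\chi(t)|^{-2}.
$$
Choose $\lambda=\sigma^2\tau/2$, so that $e^{-\lambda t+\sigma^2t^2/2}\le1$ on $[0,\tau]$. Then $B_J(iT)$ is bounded on bounded sets, and
$$
B_J(iT)\le\exp\Big\{\frac{\sigma^2T^2}{2(J-1)}+o(T^2)\Big\}\qquad(|T|\to\infty).
$$
By (C.1), condition (2.7) holds when $h^2>\sigma^2/(J-1)$. Theorems 4 and 1(i) give feasibility for $J\ge4$ and relevance for $J\ge3$.

*Necessity.* Theorem 1(iv) excludes relevance for $J=2$, and Theorem 6 excludes feasibility for $J=3$. By Theorem 1(i), it remains to show that relevance forces $h>s:=\sigma/\sqrt{J-1}$.

By Theorem 1(iii), $r'(\alpha)=\mathbb E[V(Y_1,\dots,Y_{J-1})\mid\alpha]$ for some $V\in L_2$. Let $X$ be $\alpha$ plus the average of the first $J-1$ Gaussian error components. The vector $(Y_j-X)_{j<J}$ is independent of $(\alpha,X)$. With $\bar V(X)=\mathbb E[V\mid X]$, we therefore have
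$$
-\phi_h(\alpha-a)=\int\bar V(x)\phi_s(x-\alpha)\,dx
$$
for almost every $\alpha\in\mathcal A$, with absolute convergence. The right side is then holomorphic on the vertical strip over the interior of $\mathcal A$, and the identity extends to that strip.

Evaluate it at $\alpha_0+it$, with $\alpha_0$ interior. The left side has modulus $\phi_h(\alpha_0-a)e^{t^2/(2h^2)}$. The right side has modulus
$$
e^{t^2/(2s^2)}\Big|\int\bar V(x)\phi_s(x-\alpha_0)e^{itx/s^2}dx\Big|=o\big(e^{t^2/(2s^2)}\big),
$$
by the Riemann–Lebesgue lemma. Hence $h>s$. ∎

**Proof of Corollary 8.** *Upper bound.* The characteristic function of the errors does not vanish near zero. The choice $f_t(y)=e^{ity}/\mathbb E[e^{it\varepsilon}]$ therefore bounds $B_J(iT)$ on $0<|T|\le T_0$ for some $T_0>0$. Fix $\Pi\in\mathcal C_n$ and put $D(T)=\varphi_\Pi(iT)-\varphi_{\Pi_0}(iT)$. By (2.6), $|D(T)|\le C|T|n^{-1/2}$ for $|T|\le T_0$.

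The Taylor polynomial of $D$ of degree $k-1$ has error at most $2(R|T|)^k/k!$. Applying Chebyshev's inequality to this polynomial gives, for $|T|\ge T_0$,
$$
|D(T)|\le C(2|T|/T_0)^kn^{-1/2}+4(2R|T|)^k/k!.
$$
Take $k=\lfloor\log n/(4\log\log n)\rfloor$ and $L=k/(4eR)$. For large $n$ and $T_0\le|T|\le L$, the right side is at most $Cn^{-1/4}+4\cdot2^{-k}$.

Esseen's inequality (Feller, 1971, Section XVI.3) states that
$$
\|G_\Pi-G_{\Pi_0}\|_\infty\le\frac1\pi\int_{-L}^L\Big|\frac{D(T)}T\Big|\,dT+\frac{24\|G_{\Pi_0}'\|_\infty}{\pi L}.
$$
The preceding bounds make this $O(1/L)$, uniformly in $\Pi$.

*Lower bound.* Change units so that $\mathcal A=[-1,1]$, and let $s$ be the standard deviation of the sufficient statistic $S/J$ given $\alpha$. Let $v_k$ be the sign of the Chebyshev polynomial of the second kind of degree $k$. It is orthogonal on $[-1,1]$ to all polynomials of lower degree. It is also constant on some interval of length at least $2/(k+1)$.

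For a small fixed $c>0$, the measure $d\eta_1=d\eta_0+cv_k\,d\alpha$ is a probability law. Its CDF differs from that of $\eta_0$ by at least $c/(k+1)$ at some point. Keep the Gaussian errors. Expanding $\phi_s(x-\alpha)/\phi_s(x)$ in Hermite polynomials bounds the total variation between the observed laws by $C\sum_{j\ge k}s^{-j}/\sqrt{j!}$. This is $o(1/n)$ for $k=\lceil3\log n/\log\log n\rceil$. The argument of Lemma A.1(i) completes the proof. ∎

**Proof of Theorem 9.** Let $P_\beta=N(\beta,\sigma^2)$ for all real $\beta$. A function $g(Y_1,\dots,Y_k)\in L_2$ lies in $L_2(P_{\alpha_0}^{\otimes k})$ for almost every $\alpha_0\in\mathcal A$. By Cauchy–Schwarz, $G(\beta_1,\dots,\beta_k):=(P_{\beta_1}\otimes\dots\otimes P_{\beta_k})g$ then extends to an entire function satisfying
$$
|G(\beta_1,\dots,\beta_k)|\le C\exp\Big\{\sum_j\frac{|\beta_j-\alpha_0|^2}{2\sigma^2}\Big\}.
\tag{C.2}
$$

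(i) Apply (C.2) on the diagonal to $r'\in\mathcal H_{J-1}$, and integrate.

(ii) Put $\kappa=2\bar\sigma^2-\sigma^2$. For $|\omega|=1$, take $f_t(y)=\exp(\omega ty-\sigma^2\omega^2t^2/2)$ and $u_t=\partial_tf_t$. This is a bridge. Gaussian integration bounds $\|f_t\|+\|u_t\|$ by a polynomial in $t$ times
$$
\exp\{(\bar\sigma^2-\sigma^2)(t\operatorname{Re}\omega)^2+\sigma^2t^2/2\}\le e^{\kappa t^2/2}.
$$
By hypothesis we can choose $\kappa_1>\iota(r)/\sigma^2$ and $\kappa_2>\kappa/(J-1)$ with $\kappa_1\kappa_2<1$. Taking $\lambda=R+\kappa\tau/2$ gives $(1+|z|)B_J(z)\le Ce^{\kappa_2|z|^2/2}$.

Write $r'(\alpha)=\sum_kr_k\alpha^k$. Cauchy's estimates give $|r_k|\le C(e\kappa_1/k)^{k/2}$ for $k\ge1$. Represent $\alpha^k$ by (2.8) on the circle of radius $(k/\kappa_2)^{1/2}$, using any circle for $k=0$. The $k$th term contributes at most
$$
C|r_k|\,k!\,(e\kappa_2/k)^{k/2}\le C\sqrt k\,(\kappa_1\kappa_2)^{k/2}
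$$
to $I_J$. The sum is finite, and Theorem 4(ii) applies.

(iii) Relevance does not depend on $(F,M)$, so it follows from (ii) and Theorem 1(i). Suppose that the target were feasible for $F(y)=1+y^2$.

*Bracketing moments.* Let $\mathcal U_0$ consist of the finite mixtures of the $P_\beta$ that lie in $\mathcal U$. For $P\in\mathcal U_0$, convexity of the $\chi^2$ divergence gives $dP^{\otimes J}/d\mathbb P_0\in L_2$. Take a tilt $\Pi_\theta$ and a finitely supported measure $\Xi\ge0$ on $\mathcal U_0$, and consider the path $\{1-\theta\,\Xi(\mathcal U_0)\}\Pi_\theta+\theta\,\Xi$. Its score and target derivative are
$$
s^*=s+\int\Big(\frac{dP^{\otimes J}}{d\mathbb P_0}-1\Big)d\Xi,\qquad
\dot\psi^*=\dot\psi+\int\{r(\alpha(P))-\psi_0\}\,d\Xi.
$$
These pairs form a convex cone, on which $|\dot\psi^*|\le C\|s^*\|_{L_2}$ by Lemma A.1(ii).

The ball of radius $C$ in $L_2$ is weakly compact. The minimax theorem, applied to $\pm\{\mathbb E[gs^*]-\dot\psi^*\}$, therefore gives $g^\pm\in L_2$ with
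$$
\mathbb E[g^-s^*]\le\dot\psi^*\le\mathbb E[g^+s^*]
$$
throughout the cone. Symmetrize both functions and give them mean $\psi_0$. Tilts can be reversed, so both solve (2.2). Point masses $\Xi$ give
$$
P^{\otimes J}g^-\le r(\alpha(P))\le P^{\otimes J}g^+\qquad(P\in\mathcal U_0).
\tag{C.3}
$$

*A growth bound.* Let $G^\pm$ be the entire functions associated with $g^\pm$, with a common $\alpha_0$ in (C.2). By (2.2) and analytic continuation, for all real $\beta$ and $\beta'$,
$$
G^\pm(\beta,\dots,\beta,\beta')=r(\beta)+r'(\beta)(\beta'-\beta)/J.
$$
Consider the polynomials $\pi^\pm(t)=\{(1-t)P_{\alpha_0}+tP_\beta\}^{\otimes J}g^\pm$. The terms with $J-1$ or $J$ factors $P_\beta$ are the same in both. By (C.2),
$$
|\pi^+(t)-\pi^-(t)|\le CE_\beta\quad(0\le t\le1),\qquad E_\beta:=\exp\Big\{\frac{(J-2)(\beta-\alpha_0)^2}{2\sigma^2}\Big\}.
$$
For large $\beta$ and $0\le t\le c\beta^{-4}$, with $c$ small, the mixture lies in $\mathcal U_0$. Since $r$ is bounded on $[-R,R]$, (C.3) gives $|\pi^+(t)|\le CE_\beta$ on this range. Chebyshev's inequality then yields
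$$
r(\beta)=\pi^+(1)\le C\beta^{4J}E_\beta.
$$
This is impossible as $\beta\to\infty$, because $\iota>J-2$. ∎

## References

Argañaraz, F., and J. C. Escanciano (2025): "Debiased Machine Learning for Unobserved Heterogeneity: High-Dimensional Panels and Measurement Error Models," arXiv:2507.13788.

Argañaraz, F., and J. C. Escanciano (2026): "When Is Neyman-Orthogonal Inference Feasible? Existence and Relevance," arXiv:2303.11418.

Bahadur, R. R., and L. J. Savage (1956): "The Nonexistence of Certain Statistical Procedures in Nonparametric Problems," *Annals of Mathematical Statistics*, 27.

Carlen, E. A., M. C. Carvalho, and M. Loss (2003): "Determination of the Spectral Gap for Kac's Master Equation and Related Stochastic Evolution," *Acta Mathematica*, 191.

Diaconis, P., K. Khare, and L. Saloff-Coste (2008): "Gibbs Sampling, Exponential Families and Orthogonal Polynomials," *Statistical Science*, 23.

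Feller, W. (1971): *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley.

Gretton, A., K. Borgwardt, M. Rasch, B. Schölkopf, and A. Smola (2012): "A Kernel Two-Sample Test," *Journal of Machine Learning Research*, 13.

Hu, Y., and S. M. Schennach (2008): "Instrumental Variable Treatment of Nonclassical Measurement Error Models," *Econometrica*, 76.

Ignatiadis, N., and S. Wager (2022): "Confidence Intervals for Nonparametric Empirical Bayes Analysis," *Journal of the American Statistical Association*, 117.

Kotlarski, I. (1967): "On Characterizing the Gamma and the Normal Distribution," *Pacific Journal of Mathematics*, 20.

Miao, W., Z. Geng, and E. J. Tchetgen Tchetgen (2018): "Identifying Causal Effects with Proxy Variables of an Unmeasured Confounder," *Biometrika*, 105.

Morris, C. N. (1982): "Natural Exponential Families with Quadratic Variance Functions," *Annals of Statistics*, 10.

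Ritov, Y., and P. J. Bickel (1990): "Achieving Information Bounds in Non and Semiparametric Models," *Annals of Statistics*, 18.

Tikhomirov, A. N. (1980): "On the Convergence Rate in the Central Limit Theorem for Weakly Dependent Random Variables," *Theory of Probability and Its Applications*, 25.

Vandermeulen, R. A., and C. D. Scott (2019): "An Operator Theoretic Approach to Nonparametric Mixture Models," *Annals of Statistics*, 47.

Wu, Y., and P. Yang (2020): "Optimal Estimation of Gaussian Mixtures via Denoised Method of Moments," *Annals of Statistics*, 48.
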